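\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vhat}{\hat v}
\newcommand{\chat}{\hat c}

\begin{document}

\title{A Nearly Minimax Optimal Stepsize for\\ Synchronous Approximate Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate value iteration with a lookup table, or Q-learning, is among the simplest methods of approximate dynamic programming. With the standard stepsizes it needs about $H^4/\varepsilon^2$ iterations to estimate the optimal values to accuracy $\varepsilon$, where $H$ is the effective horizon. The statistical limit is $H^3/\varepsilon^2$. We show that the stepsize alone can close this gap. For finite discounted problems with rewards in $[0,1]$ and synchronous sampling, we give a rule that computes the stepsizes at a state from the past and current observations at that state. Under this rule the unmodified iterate attains the statistical limit for every $\varepsilon\le1$, up to one logarithmic factor. A variant that fixes each stepsize before seeing the observation has the same rate once the budget exceeds a large polynomial in $H$ and a logarithmic term. We also show that exactly minimizing the prediction error, the usual goal of adaptive stepsizes, can lose a factor of $H$ even when there is only one action.
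\end{abstract}

\section{Introduction}

Many stochastic control problems are solved by simulating transitions and smoothing the results into an estimate of the value function. In approximate dynamic programming (ADP) this is called approximate value iteration \cite{Po11}, and its version for state-action pairs is Q-learning \cite{WaDa92}. The method stores no model and takes a few lines to implement. Its speed depends heavily on the stepsize.

Consider a Markov decision process (MDP) with states $s$, actions $x$ and discount factor $\gamma<1$, and let $H=1/(1-\gamma)$. Given a table $Q^{n-1}$, we simulate a reward $\chat^n$ and a next state $s'$ from the pair $(s,x)$, form the observation
\begin{equation}\label{eq:obs}
\vhat^n(s,x)=\chat^n+\gamma V^{n-1}(s'),\qquad V^{n-1}(s')=\max_{x'}Q^{n-1}(s',x'),
\end{equation}
and update
\begin{equation}\label{eq:update}
Q^n(s,x)=\bigl(1-\alpha_{n-1}(s,x)\bigr)Q^{n-1}(s,x)+\alpha_{n-1}(s,x)\,\vhat^n(s,x)
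\end{equation}
with a stepsize $\alpha_{n-1}(s,x)\in[0,1]$. We ask how fast this recursion can approach the optimal values $Q^*$ when the stepsizes are well chosen.

One line of work adapts the stepsize to the data, usually in order to reduce the error in predicting the next observation \cite{Su92,GePo06}. Ryzhov, Frazier and Powell \cite{RFP} pointed out that such rules ignore the dependence of $\vhat^n$ on the current estimate. They minimized the prediction error exactly for an MDP with one state and one action, and extended the resulting rule, OSAVI, heuristically to state-dependent stepsizes in general MDPs. Their work leaves open whether any adaptive rule is optimal for a general MDP, and whether prediction error is the right thing to minimize there.

A second line of work studies fixed schedules \cite{EvMa03,Wa19a,Li24}. Suppose that every pair is sampled once per iteration. In the worst case, any algorithm needs order $H^3/\varepsilon^2$ iterations to estimate every entry of $Q^*$ to a small accuracy $\varepsilon$ \cite{Az13}. Li et al.\ \cite{Li24} proved that Q-learning with constant or rescaled linear stepsizes needs order $H^4/\varepsilon^2$, up to logarithms, because the maximum in \eqref{eq:obs} turns noise into upward bias. A recent monograph describes this loss as inherent to plain Q-learning \cite{Ch26}, and the fourth power also appears in recent bounds for asynchronous sampling \cite{Pe26}. The methods known to attain the third power change the algorithm. They estimate a model \cite{Az13}, recenter the observations \cite{Si18,Wa19b,Ji24,Opt26}, bootstrap from a different quantity \cite{Ko22}, or average the iterates under a further condition on the MDP \cite{Li23}.

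We keep \eqref{eq:obs} and \eqref{eq:update} as they are, and evaluate the current iterate. We also require the stepsizes at a state to be computed from the numbers $\vhat^n$ observed at that state. The rule is not told the rewards, the next states, or the estimates held elsewhere. For finite MDPs with rewards in $[0,1]$, our contributions are as follows. 1) We show that the exact minimizer of the prediction error can have error of order $H^2/\sqrt n$ after $n$ iterations, even with one action. 2) We give a rule, with four extra numbers per pair, whose error under synchronous sampling is $\nu/\sqrt n+H^3/n$ up to a logarithm. Here $\nu\le\sqrt2H^{3/2}$ measures the noise in the problem and need not be known. The rule is therefore minimax optimal, up to that logarithm, for $\varepsilon\le1$. 3) Like the implemented form of OSAVI, this rule uses the current sample. We show that stepsizes fixed before the sample is drawn also attain the minimax rate, for sufficiently large budgets. 4) We extend the first rule to asynchronous sampling, given a shared counter of completed sweeps.

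Our construction borrows several ideas. Adding up observations over time before maximizing over actions is the mechanism of speedy Q-learning \cite{Az11} and of mirror descent value iteration \cite{Ko22}, which is the closest earlier work. Those methods are free to choose the values from which they bootstrap. A stepsize can only move an entry toward its latest observation, and most of our argument deals with this constraint. We also use one-sided updates as in \cite{LaRi00}, decisions based on cumulative regret as in \cite{HaMa00}, and certified bounds that tighten by epochs as in \cite{Si18}.

Section \ref{sec:setup} describes the model and the weakness of the prediction error. Section \ref{sec:main} derives the new rule, proves its rate, and gives the two extensions. The Appendix contains the remaining proofs.

\section{Setup and motivation}\label{sec:setup}

Section \ref{sec:model} fixes the model and the class of stepsize rules. Section \ref{sec:slow} explains why we do not minimize the prediction error.

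\subsection{Mathematical model}\label{sec:model}

The MDP has $D<\infty$ state-action pairs. In each iteration we draw a reward $\chat^n\in[0,1]$ and a next state $s'$ for every pair, independently across pairs and iterations. The reward and the next state may depend on each other. Their mean and distribution are $c(s,x)$ and $P_{sx}$, respectively. The initial table $Q^0$ has entries in $[0,H]$, so all estimates and observations stay in $[0,H]$. Inequalities between tables are entrywise, $\|\cdot\|$ is the maximum norm, and $\E_{n-1}$ is expectation given the first $n-1$ iterations.

For a function $V$ on states and a table $Q$, define
\[
(\M V)(s,x)=c(s,x)+\gamma P_{sx}V,\qquad \T Q=\M\bigl(\max_xQ(\cdot,x)\bigr).
\]
Then $Q^*=\T Q^*$ and $V^*=\max_xQ^*(\cdot,x)$. We use the standard fact that $\T Q\le Q$ implies $Q\ge Q^*$. Likewise, $(\M V)(s,x)\le V(s)$ for all pairs implies $V\ge V^*$. Write
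\[
m^n=\E_{n-1}\vhat^n=\M V^{n-1},\qquad \xi^n(s,x)=\chat^n+\gamma V^*(s')-Q^*(s,x).
\]
For each pair the variables $\xi^n$ are i.i.d.\ with mean zero, and $|\xi^n|\le H$. Denote their variance by $\sigma^2(s,x)$. Note that
\begin{equation}\label{eq:split}
\vhat^n(s,x)=Q^*(s,x)+\xi^n(s,x)+\gamma\bigl(V^{n-1}-V^*\bigr)(s').
\end{equation}

We measure the noise in the problem by
\[
\nu=\max_{\pi,s}\ \E^\pi\Bigl[\sum_{t\ge0}\gamma^t\sigma(s_t,x_t)\Bigm|s_0=s\Bigr],
\]
where $\pi$ ranges over stationary policies. With one state and one action, $\nu=H\sigma$, and $\nu/\sqrt n$ is the standard error of the estimate based on the sample mean reward. The following version of the total variance bound of \cite{Az13} is proved in the Appendix.

\begin{proposition}\label{prop:nu}
For every MDP in this model, $\nu\le\sqrt2\,H^{3/2}$.
\end{proposition}

Fix a failure probability $\delta\in(0,1)$ and put $\iota(n)=\ln(3Dn^2/\delta)$. A stepsize rule is \emph{local} if $\alpha_{n-1}(s,x)$ is a function of $n,\gamma,D,\delta$, the initial values $Q^0(s,\cdot)$, and the observations $\vhat^k(s,\cdot)$ for $k\le n$. It is \emph{predictable} if it does not use the observations of iteration $n$.

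\subsection{Motivation: slow convergence of the error-minimizing stepsize}\label{sec:slow}

In \cite{RFP}, a stepsize is called optimal if it is the number that solves
\begin{equation}\label{eq:pred}
\min_{\alpha_{n-1}(s,x)\in[0,1]}\ \E\Bigl[\bigl(Q^n(s,x)-\E\vhat^n(s,x)\bigr)^2\Bigr].
\end{equation}
Practical rules can only approximate this solution. The next result shows that even the exact solution is too slow.

\begin{proposition}\label{prop:slow}
Let $H\ge8$ and $n\ge H^2$. There is an MDP with one action and $1160n^2+1$ states on which the stepsizes \eqref{eq:pred}, started from $Q^0=0$, give
\[
\|\E Q^n-Q^*\|\ge\frac{H^2}{70\sqrt n}.
\]
\end{proposition}

The proof is in the Appendix. With one action, suitable fixed schedules have error $\sqrt{H^3/n}$ up to logarithms, once this quantity is below $1$ \cite[Theorem 1]{Li24}. So \eqref{eq:pred} can be worse than a simple schedule. The reason is that an error $e$ shared by all states shows up in a one-step prediction only as $e/H$. Our rule will instead add up prediction errors over a long period, so that this small signal becomes visible.

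\section{A nearly minimax optimal stepsize}\label{sec:main}

We construct the rule in Section \ref{sec:derive} and analyze it in Section \ref{sec:analysis}. Sections \ref{sec:predictable} and \ref{sec:async} treat predictable stepsizes and asynchronous sampling.

\subsection{Derivation}\label{sec:derive}

We replace $\E\vhat^n$ in \eqref{eq:pred} by a \emph{set point} $W(s,x)$, and minimize $(Q^n-W)^2$ after seeing the observation. For each pair this gives
\begin{equation}\label{eq:step}
\alpha_{n-1}=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{W-Q^{n-1}}{\vhat^n-Q^{n-1}}\Bigr\}\Bigr\},
\end{equation}
with $\alpha_{n-1}=0$ if the denominator vanishes. The new estimate is the median of $Q^{n-1}$, $\vhat^n$ and $W$. It moves toward $W$ when the observation allows, and never passes $W$. The set point will always be one of two stored bounds $\ell\le Q^*\le u$.

To choose between them, consider the cumulative prediction error
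\[
R(s,x)=\sum_n\bigl(\vhat^n(s,x)-V^{n-1}(s)\bigr)
\]
over $T$ iterations, and let $\bar V$ be the average of $V^{n-1}$ over these iterations. Because $\M$ is affine, $R(s,x)/T$ equals $(\M\bar V)(s,x)-\bar V(s)$ plus an average of $T$ noise terms. If we could keep $\max_xR(s,x)$ near zero at every state, then $\bar V$ would solve Bellman's equation with the accuracy of all $T$ samples. This suggests aiming at $u$ when $\max_xR(s,x)$ is positive and at $\ell$ when it is negative.

The difficulty is that a set point may be out of reach. An entry with a deterministic reward and transition cannot be brought down while the estimate at its successor stays high. We therefore let all states aim at $\ell$ together at regular intervals. Lemma \ref{lem:lower} shows that this brings the whole table below $Q^*+\tau$ in about $H^2/\tau$ iterations. The dependence on $1/\tau$ is linear, so we can afford to repeat the operation about $H$ times per epoch. Staying below $Q^*+\tau$ turns out to be all we need from a state whose cumulative error is negative.

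Figure \ref{fig:rule} gives the complete rule. It alternates between epochs that improve $\ell$ and epochs that improve $u$. The rule is local. Besides the table, it stores $\ell,u,R,G$ for each pair, and one number and one bit for each state.

\begin{figure}[t]
\hrule\medskip
Set $K=\lceil48H\rceil$. Epoch $j=1,2,\dots$ uses the parameters
\[
L=2^j,\qquad T=KL,\qquad \iota=\iota(T),\qquad \tau=\tau_j=8H^2\iota/L,\qquad\theta=(-1)^j.
\]
Initialize $\ell\equiv0$ and $u\equiv H+\tau_1$. Every iteration applies \eqref{eq:obs}, \eqref{eq:update} and \eqref{eq:step}. Throughout, $B(s,x)$ stands for $3\sqrt{\iota G(s,x)}+T\tau/H$. In each epoch:
\begin{description}
\item[1:] Set $R(s,x)=G(s,x)=U(s)=0$. Repeat the \emph{cycle} of Steps 2--4 $K$ times.
\item[2:] Run $L$ iterations with $W=\ell$.
\item[3:] For each state, let $d(s)=\max_x\bigl[u(s,x)-\min\{\ell(s,x),Q(s,x)\}\bigr]$, where $Q$ is the current table. Call $s$ \emph{raised} in this cycle if
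\begin{equation}\label{eq:test}
\max_x\bigl[R(s,x)+\theta B(s,x)\bigr]+\theta L\,d(s)\ge0.
\end{equation}
\item[4:] Run $L$ \emph{recorded} iterations with $W=u$ at raised states and $W=\ell$ elsewhere. In each of them, add $\vhat^n(s,x)-V^{n-1}(s)$ to $R(s,x)$, add $\bigl(\vhat^n(s,x)-Q^{n-1}(s,x)\bigr)^2$ to $G(s,x)$, and add $V^{n-1}(s)$ to $U(s)$.
\item[5:] After the last cycle, put $\bar V=U/T$. If $\theta=-1$, replace $\ell$ by $\max\{\ell,\ell'\}$. If $\theta=1$, replace $u$ by $\min\{u,u'\}$. Here
\begin{align*}
\ell'(s,x)&=\bar V(s)+\bigl(R(s,x)-B(s,x)\bigr)/T-\tau,\\
u'(s,x)&=\bar V(s)+\min\bigl\{0,R(s,x)+B(s,x)\bigr\}/T+2\tau.
\end{align*}
\end{description}
\hrule
\caption{The set-point stepsize rule.}\label{fig:rule}
\end{figure}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. In the model of Section \ref{sec:model}, use the stepsizes of Figure \ref{fig:rule}. With probability at least $1-\delta$, at every iteration $n\ge200H$ we have $\ell\le Q^*\le u$ and
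\[
\max\bigl\{\|Q^n-Q^*\|,\ \|u-\ell\|\bigr\}\le C\Bigl(\nu\sqrt{\frac{\iota(n)}{n}}+\frac{H^3\iota(n)}{n}\Bigr).
\]
\end{theorem}

By Proposition \ref{prop:nu}, the right-hand side is at most $C(\sqrt{2z}+z)$ with $z=H^3\iota(n)/n$. This gives the minimax rate.

\begin{corollary}\label{cor:minimax}
On the same event, for every $\varepsilon\in(0,1]$ we have $\|Q^n-Q^*\|\le\varepsilon$ for all
\[
n\ge C'\,\frac{H^3}{\varepsilon^2}\,\ln\frac{2DH}{\delta\varepsilon},
\]
where $C'$ is universal.
\end{corollary}

\subsection{Convergence analysis}\label{sec:analysis}

We first collect the probabilistic estimates; the rest of the argument is deterministic. For each pair, let $Z^n=(\vhat^n-Q^{n-1})^+$ if iteration $n$ is recorded, the state is raised, and $Q^{n-1}<u$ at that pair. Otherwise let $Z^n=0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for every epoch and every pair. Sums run over the recorded iterations of the epoch.
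\begin{itemize}
\item[(i)] At the end of every cycle, the sum so far satisfies $|\sum(\vhat^n-m^n)|\le3\sqrt{\iota G}+2H\iota$.
\item[(ii)] $\sum(\xi^n)^2\le2T\sigma^2+H^2\iota$.
\item[(iii)] $\sum\E_{n-1}Z^n\le2\sum Z^n+2H\iota$.
\item[(iv)] Suppose $\tau<H$. For each $n$ among the last $L/2$ iterations of a run of Step 2, and for each sign, there is an $i\in\{1,\dots,L/2\}$ with $\pm\xi^{n-i+1}\le\tau/H-4Hi/L$.
\end{itemize}
\end{lemma}

We work on this event from now on. We will show that every epoch starts with
\begin{equation}\label{eq:inv}
\ell\le Q^*,\qquad \T u\le u-\tau/H.
\end{equation}
The second inequality says that $\T(u-\tau)\le u-\tau$, so it implies $u\ge Q^*+\tau$. Let
\[
\Delta=\max\{\|u-Q^*\|,\|Q^*-\ell\|\}
\]
at the start of the epoch. Under \eqref{eq:inv}, $\Delta\ge\tau$.

\begin{lemma}\label{lem:lower}
If \eqref{eq:inv} holds, then $Q^*-\Delta\le Q\le Q^*+\tau$ after every run of Step 2 in the epoch.
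\end{lemma}

\begin{proof}
The claim is trivial if $\tau\ge H$, so assume $\tau<H$. Number the iterations of the run $t=1,\dots,L$ and put $y=4H/L$. We show by induction that
\begin{equation}\label{eq:barrier}
Q^t\le Q^*+\tau+(L-t)y.
\end{equation}
This is clear for $0\le t\le L/2$, since then $(L-t)y\ge2H$. For larger $t$, fix a pair, take $i$ from Lemma \ref{lem:event}(iv), and put $t'=t-i+1$. By \eqref{eq:split} and the hypothesis at time $t-i$,
\[
\vhat^{t'}\le Q^*+\frac{\tau}{H}-iy+\gamma\bigl(\tau+(L-t+i)y\bigr)\le Q^*+\tau+(L-t)y.
\]
The median update gives $Q^{t'}\le\max\{\vhat^{t'},\ell\}$. Later updates move toward $\ell$, so $Q^t\le\max\{\vhat^{t'},\ell\}$ as well. Since $\ell\le Q^*$, this proves \eqref{eq:barrier}.

The same induction with the other sign gives $Q^t\ge Q^*-\Delta-(L-t)y$. It uses $Q^t\ge\min\{\vhat^{t'},\ell\}$, $\ell\ge Q^*-\Delta$ and $\tau/H+\gamma\Delta\le\Delta$. Now take $t=L$.
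\end{proof}

Let $U_k$ and $R_k$ be the values of $U$ and $R$ after $k$ cycles. The noise-free counterpart of $R_k$ is
\begin{equation}\label{eq:rho}
\rho_k(s,x)=\sum\bigl((\M V^{n-1})(s,x)-V^{n-1}(s)\bigr)=kL\,c(s,x)+\gamma P_{sx}U_k-U_k(s).
\end{equation}
Call an epoch \emph{regular} with respect to a table $b\ge0$ if the following hold for all pairs.
\begin{itemize}
\item[(R1)] At every test \eqref{eq:test} and at the end of the epoch, $|R-\rho|\le B$ and $B(s,x)+Ld(s)\le Tb(s,x)$.
\item[(R2)] In every recorded iteration, $Q^{n-1}\le u$. If $s$ is not raised, then also
\[
u(s,x)-d(s)\le Q^{n-1}(s,x)\le Q^*(s,x)+\tau.
\]
\item[(R3)] Over any run of consecutive cycles in which $s$ is raised, $\rho(s,x)$ increases by at most $T\tau/H$.
\end{itemize}

\begin{lemma}\label{lem:regular}
If \eqref{eq:inv} holds, then $\|Q-Q^*\|\le\Delta$ throughout Step 4, and the epoch is regular with respect to
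\[
b(s,x)=5\sigma(s,x)\sqrt{\iota/T}+3\Delta/K+3\tau/H.
\]
\end{lemma}

\begin{proof}
During Step 4, each entry lies between its set point and its value at the end of Step 2. Together with Lemma \ref{lem:lower} and $u\ge Q^*+\tau$, this gives (R2) and $\|Q-Q^*\|\le\Delta$. Lemma \ref{lem:lower} also gives $d(s)\le2\Delta$.

For (R1), note that $T\tau/H=8KH\iota$, so $|R-\rho|\le B$ by Lemma \ref{lem:event}(i). By \eqref{eq:split},
\[
|\vhat^n-Q^{n-1}-\xi^n|\le2\min\{\Delta,H\}\le2\sqrt{H\Delta}.
\]
The triangle inequality and Lemma \ref{lem:event}(ii) yield $\sqrt G\le\sigma\sqrt{2T}+H\sqrt\iota+2\sqrt{TH\Delta}$. Since $H\iota/T=\tau/(8HK)$,
\[
\frac{B+Ld}{T}\le3\sqrt2\,\sigma\sqrt{\frac\iota T}+\frac{3\tau}{8HK}+6\sqrt{\frac{\Delta\tau}{8HK}}+\frac\tau H+\frac{2\Delta}{K}.
\]
The third term is at most $\Delta/K+9\tau/(8H)$, so the sum is at most $b$.

For (R3), let $s$ be raised. By (R2) and \eqref{eq:inv}, $m^n\le\T u\le u$. Thus $m^n-Q^{n-1}\le0$ at an entry that has reached $u$. At any other entry of $s$, Jensen's inequality bounds this difference by $\E_{n-1}Z^n$. In both cases
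\[
m^n(s,x)-V^{n-1}(s)\le\E_{n-1}Z^n(s,x).
\]
Within a cycle, each nonzero $Z^n$ equals the increase of the entry, except possibly the last, which takes the entry to $u$. The sum over the cycle therefore telescopes to at most $H$. By Lemma \ref{lem:event}(iii), the nonnegative terms $\E_{n-1}Z^n$ add up to at most $2KH+2H\iota\le T\tau/H$ over the whole epoch.
\end{proof}

The next result is the main step. It shows that the fluctuations of the table within an epoch create no maximization bias beyond that of a single average of $T$ samples.

\begin{proposition}\label{prop:epoch}
Suppose that an epoch starts with \eqref{eq:inv}, raises states according to \eqref{eq:test}, and is regular with respect to $b$. Let $w\ge0$ solve $w(s)=\max_x[b(s,x)+\gamma P_{sx}w]$. Then
\begin{equation}\label{eq:avg}
V^*-\tau-(1-\theta)w\ \le\ \bar V\ \le\ V^*+\tau+(1+\theta)w.
\end{equation}
Moreover, \eqref{eq:inv} still holds after Step 5, and the bound updated there is within $2\|w\|+3\tau$ of $Q^*$.
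\end{proposition}

\begin{proof}
\emph{Upper bound.} Put $Y_k=U_k-kL(V^*+\tau)$. We show by induction that $Y_k\le(1+\theta)Tw$, starting from $Y_0=0$. If $s$ is not raised in cycle $k$, then $Y_k(s)\le Y_{k-1}(s)$ by (R2).

If $s$ is raised, then \eqref{eq:test} and (R1) give an action $x$ with
\[
\rho_{k-1}(s,x)\ge-(1+\theta)B(s,x)-\theta Ld(s).
\]
Since $Q^*(s,x)\le V^*(s)$, equation \eqref{eq:rho} gives $\rho_{k-1}(s,x)\le\gamma P_{sx}Y_{k-1}-Y_{k-1}(s)$. During the recorded part of the cycle, $V^{n-1}(s)\le\max_{x'}u(s,x')\le V^*(s)+d(s)$. Combining these three facts,
\begin{align*}
Y_k(s)\le Y_{k-1}(s)+Ld(s)&\le\gamma P_{sx}Y_{k-1}+(1+\theta)\bigl(B(s,x)+Ld(s)\bigr)\\
&\le(1+\theta)T\bigl(\gamma P_{sx}w+b(s,x)\bigr)\le(1+\theta)Tw(s).
\end{align*}
Taking $k=K$ proves the upper bound in \eqref{eq:avg}.

\emph{Lower bound.} Fix $(s,x)$, and let $k$ be the last cycle in which $s$ is not raised. The test failed in that cycle, so
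\[
\rho_{k-1}(s,x)\le(1-\theta)B(s,x)-\theta Ld(s).
\]
By (R2) and \eqref{eq:inv}, each recorded iteration of that cycle adds at most $u(s,x)-Q^{n-1}(s,x)\le d(s)$ to $\rho(s,x)$. Hence $\rho_k(s,x)\le(1-\theta)Tb(s,x)$. If $s$ is always raised, this holds with $k=0$. Applying (R3) to the remaining cycles gives
\begin{equation}\label{eq:res}
(\M\bar V)(s,x)-\bar V(s)=\rho_K(s,x)/T\le(1-\theta)b(s,x)+\tau/H.
\end{equation}
It follows that $\tilde V=\bar V+\tau+(1-\theta)w$ satisfies $(\M\tilde V)(s,x)\le\tilde V(s)$ for all pairs. So $\tilde V\ge V^*$, which is the lower bound.

\emph{Step 5.} Recall that $|R_K-\rho_K|\le B\le Tb$. If $\theta=-1$, then
\[
\M\bar V-2b-\tau\le\ell'\le\M\bar V-\tau.
\]
By \eqref{eq:avg} and $b(s,x)+\gamma P_{sx}w\le\|w\|$, this gives $Q^*-2\|w\|-2\tau\le\ell'\le Q^*$.

If $\theta=1$, then in the same way $u'\le\M\bar V+2b+2\tau\le Q^*+2\|w\|+3\tau$. By \eqref{eq:res} and (R1), $\rho_K\le\min\{0,R_K+B\}+T\tau/H$. Since $\max_xu'(\cdot,x)\le\bar V+2\tau$,
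\[
(\T u')(s,x)\le\bar V(s)+\frac{\rho_K(s,x)}{T}+2\tau-\frac{2\tau}{H}\le u'(s,x)-\frac\tau H.
\]
As $\T$ is monotone, $\min\{u,u'\}$ satisfies the same inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Index the parameters by the epoch $j$, and put $\phi_j=10\nu\sqrt{\iota_j/T_j}+9\tau_j$. We have $\iota_j\le\iota_{j+1}\le2\iota_j$. So $\tau_j$ and $\phi_j$ are nonincreasing, and $\phi_j\le2\phi_{j+1}$.

The initial bounds satisfy \eqref{eq:inv}. By Lemma \ref{lem:regular} and Proposition \ref{prop:epoch}, so do the bounds at the start of every epoch. In particular $\ell\le Q^*\le u$ at all times, and $\Delta_j$ is nonincreasing.

The function $w$ is the optimal value for the rewards $b$, so
\[
\|w\|\le5\nu\sqrt{\iota_j/T_j}+3H\Delta_j/K+3\tau_j.
\]
Since $K\ge48H$, the bound updated in epoch $j$ ends within $\Delta_j/8+\phi_j$ of $Q^*$. Two consecutive epochs update both bounds, whence
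\[
\Delta_{j+2}\le\Delta_j/8+\phi_j.
\]
We claim that $\Delta_j\le8\phi_j$. This holds for $j=1,2$, because $\Delta_1\le H+\tau_1\le2\tau_1$. If it holds for $j$, then $\Delta_{j+2}\le2\phi_j\le8\phi_{j+2}$.

An iteration $n\ge200H>4K$ lies in an epoch $j\ge2$, and $T_j\le n\le4T_j$. At the end of epoch $j-1$ the table was within $\Delta_{j-1}$ of $Q^*$, and so are all later set points. Therefore
\[
\|Q^n-Q^*\|\le\Delta_{j-1}\le16\phi_j,\qquad\|u-\ell\|\le2\Delta_j\le16\phi_j.
\]
Substituting $\tau_j=8H^2K\iota_j/T_j$, $K\le49H$, $T_j\ge n/4$ and $\iota_j\le\iota(n)$ completes the proof.
\end{proof}

\subsection{Extension to predictable stepsizes}\label{sec:predictable}

The classical convergence theory for Q-learning \cite{Ts94} requires each stepsize to be chosen before the observation it multiplies. One might suspect that Theorem \ref{thm:main} depends on dropping this requirement. For large budgets it does not.

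\begin{theorem}\label{thm:pred}
There are universal constants $C_1,C_2$ with the following property. Let $N$ be a budget satisfying $N\ge10\lambda^{56}$, where $\lambda=\lceil C_1(H\iota(N))^4\rceil$. There is a local predictable rule, depending on $N$, such that for every MDP in the model of Section \ref{sec:model}, with probability at least $1-\delta$,
\[
\|Q^N-Q^*\|\le C_2(\nu+1)\sqrt{\iota(N)/N}\le3C_2\sqrt{H^3\iota(N)/N}.
\]
Each stepsize of this rule is either zero or the current term of one deterministic sequence.
\end{theorem}

The rule replaces \eqref{eq:step} by a stopping mechanism. An entry uses a small stepsize, interrupted by short bursts of a larger one, until it comes close to its set point. It is then frozen. The bursts carry every noisy entry to its set point by chance. The entries that remain have so little noise that their maximization bias is negligible. Proposition \ref{prop:epoch} then applies unchanged. The details are in the Appendix; we have not tried to reduce the exponent in the condition on $N$.

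\subsection{Extension to asynchronous sampling}\label{sec:async}

Suppose now that pairs are visited one at a time. Each is chosen, possibly at random, on the basis of the past, and receives a fresh sample. Only the visited entry is updated, using the current table. Assume that every pair is visited infinitely often almost surely.

A \emph{sweep} ends as soon as every pair has been visited since the end of the previous sweep. We run Figure \ref{fig:rule} with sweeps in place of iterations, so the states share a sweep counter. The first visit to a pair in a sweep uses \eqref{eq:step}. Further visits use stepsize zero and are not recorded. In Step 4, $V^{n-1}$ is the value at the start of sweep $n$.

\begin{corollary}\label{cor:async}
In this setting, Theorem \ref{thm:main} holds with $n$ counting completed sweeps. If the pairs are drawn i.i.d., each with probability at least $\mu>0$, then with probability at least $1-2\delta$ accuracy $\varepsilon\le1$ is reached after $O\bigl(\mu^{-1}H^3\varepsilon^{-2}\ln^2\frac{2DH}{\delta\varepsilon}\bigr)$ samples.
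\end{corollary}

\begin{proof}
For each pair, take conditional expectations just before its first visit in each sweep. Lemma \ref{lem:event} then has the same proof. Lemma \ref{lem:lower} and (R2) are also unchanged: an update within a sweep moves an entry toward its set point, and so preserves the bounds that held at the start of the sweep.

The only difference is that the conditional mean $m^n$ need not equal $\M V^{n-1}$. During Step 4, every entry is monotone in time. Hence $V(s')$ is the maximum of a nondecreasing and a nonincreasing function, and its total variation is at most $2H$. It follows that $\sum|m^n-\M V^{n-1}|\le2KH$ over an epoch, for every pair. This adds $2KH$ to the estimates for $|R-\rho|$ and for (R3) in Lemma \ref{lem:regular}. Both conclusions survive, since $4KH+2H\iota\le T\tau/H$.

Under i.i.d.\ visits, sweep $k$ takes more than $\lceil\iota(k)/\mu\rceil$ samples with probability at most $De^{-\iota(k)}=\delta/(3k^2)$. A union bound and the calculation for Corollary \ref{cor:minimax} give the last claim.
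\end{proof}

\section{Conclusion}

The fourth power of the horizon in the sample complexity of tabular Q-learning is not forced by its update. Under synchronous sampling with bounded rewards, local stepsizes bring the unmodified iterate to the minimax rate for $\varepsilon\le1$, up to a logarithm. They also adapt to the level of noise and provide confidence bounds for $Q^*$. Minimizing the one-step prediction error does not achieve this rate, whereas controlling the cumulative prediction error does.

Our results are theoretical. The constants are large, the budget required by Theorem \ref{thm:pred} is far beyond practical use, and we report no experiments. The guarantees concern values; we do not claim the same rate for the greedy policy. It remains open whether predictable local stepsizes attain the minimax rate for all $\varepsilon\le1$, and whether the rate can be attained when the actions at a state share no information.

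\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:nu}}

Let $h=H-V^*$, which takes values in $[0,H]$. The nonnegative variable $1-\chat+\gamma h(s')$ has variance $\sigma^2(s,x)$ and mean $H-Q^*(s,x)\ge h(s)$. Therefore
\[
\sigma^2(s,x)\le\E\bigl(1+\gamma h(s')\bigr)^2-h(s)^2\le2H+\gamma P_{sx}h^2-h(s)^2.
\]
Under any policy the discounted sum of the last two terms telescopes to $-h(s_0)^2\le0$. So $\E\sum_t\gamma^t\sigma^2(s_t,x_t)\le2H^2$, and the Cauchy--Schwarz inequality gives $\nu^2\le2H^3$. \qed

\subsection{Proof of Proposition \ref{prop:slow}}

Take states $1,\dots,M$ with $M=1160n^2$, and an absorbing state with reward $0$, whose estimate stays at $0$. Every other state has reward $1$. It moves to the absorbing state with probability $1-\gamma$, and otherwise to a uniform element of $\{1,\dots,M\}$. Its value is $1/g$, where $g=1-\gamma^2\le2/H\le1/4$.

For a nonabsorbing state $s$, define
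\[
\beta_k=1-g\,\E Q^k(s),\quad\omega_k=\Var\,Q^k(s),\quad\psi_k=\Var\,\vhat^{k+1}(s),\quad\chi_k=\mathrm{Cov}\bigl(Q^k(s),\vhat^{k+1}(s)\bigr).
\]
Then $\beta_k=\E\vhat^{k+1}(s)-\E Q^k(s)$, $\beta_0=1$, and $\beta_{k+1}=(1-g\alpha_k)\beta_k>0$. The objective \eqref{eq:pred} is
\[
f(\alpha)=(1-\alpha)^2(\beta_k^2+\omega_k)+\alpha^2\psi_k+2\alpha(1-\alpha)\chi_k.
\]
Its leading coefficient is $\E(\vhat^{k+1}(s)-Q^k(s))^2>0$, so the minimizer is unique. By symmetry, neither the minimizer nor the four quantities above depend on $s$.

Let $A_k$ be the average of $Q^k$ over the $M$ states. By symmetry $\chi_k=\gamma^2\Var A_k$, so $0\le\chi_k\le\omega_k$. Independence across states gives $\Var A_{k+1}\le\Var A_k+H^2/M$, so also $\chi_k\le kH^2/M$. Since $f'(0)<0$, the minimizer $\alpha=\alpha_k$ satisfies $f'(\alpha)\le0$, that is,
\begin{equation}\label{eq:foc}
\alpha\psi_k\le(1-\alpha)(\beta_k^2+\omega_k)+(2\alpha-1)\chi_k.
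\end{equation}

We prove by induction on $k\le n$ that
\begin{equation}\label{eq:slowind}
\omega_k\le4\beta_k^2,\qquad\beta_k^{-2}\le8+1152k/H^2.
\end{equation}
Both hold for $k=0$. If they hold for $k$, then $\beta_k^2\ge H^2/(1160n)\ge\chi_k$. Substitute \eqref{eq:foc} into $\omega_{k+1}=(1-\alpha)^2\omega_k+\alpha^2\psi_k+2\alpha(1-\alpha)\chi_k$ to get
\[
\omega_{k+1}\le(1-\alpha)\omega_k+\alpha(\beta_k^2+\chi_k)\le(4-2\alpha)\beta_k^2\le4(1-g\alpha)^2\beta_k^2=4\beta_{k+1}^2.
\]
If $\beta_k>1/2$, then $\beta_{k+1}>3/8$ and $\beta_{k+1}^{-2}<8$. Otherwise $\E Q^k(s)\ge H/4$, and conditioning on absorption gives
\[
\psi_k\ge\gamma^3(1-\gamma)(H/4)^2\ge H/24.
\]
By \eqref{eq:foc}, $\alpha\le6\beta_k^2/\psi_k\le144\beta_k^2/H$. Since $(1-z)^{-2}\le1+4z$ on $[0,1/4]$,
\[
\beta_{k+1}^{-2}\le\beta_k^{-2}(1+4g\alpha)\le\beta_k^{-2}+1152/H^2.
\]
This proves \eqref{eq:slowind}. Finally, $Q^*(s)-\E Q^n(s)=\beta_n/g\ge H^2/(2\sqrt{1160n})\ge H^2/(70\sqrt n)$. \qed

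\subsection{Proof of Lemma \ref{lem:event}}

Fix an epoch and a pair. We list at most $3T$ bad events, each of probability at most $e^{-\iota}=\delta/(3DT^2)$. Summing over pairs and epochs then gives at most $\sum_j\delta/T_j\le\delta$.

(i) This is a standard empirical Bernstein argument; see \cite{Ho21}. Put $X^n=(\vhat^n-Q^{n-1})/H\in[-1,1]$. Because $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the process
\[
\exp\Bigl(\pm q\sum(X^n-\E_{n-1}X^n)-q^2\sum(X^n)^2\Bigr)
\]
is a supermartingale for $0<q\le1/2$. Apply Ville's inequality for both signs and for $q=2^{-i}$, $1\le i\le\log_2T$. Outside at most $T$ bad events, at all times and for all these $q$,
\[
\Bigl|\sum(\vhat^n-m^n)\Bigr|\le qG/H+H\iota/q.
\]
Let $q^*=H\sqrt{\iota/G}\ge T^{-1/2}$. If $q^*\le1/2$, take $q\in[q^*,2q^*)$ to obtain $3\sqrt{\iota G}$. Otherwise take $q=1/2$ to obtain $\sqrt{\iota G}+2H\iota$.

(ii), (iii) A variable $X\in[0,1]$ satisfies $\E e^X\le e^{2\E X}$ and $\E e^{-X}\le e^{-\E X/2}$. Apply the first bound to $(\xi^n/H)^2$ and the second, conditionally, to $Z^n/H$. Markov's inequality gives each claim outside one bad event.

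(iv) There are $T$ choices of $n$ and sign. Fix one, and put $y=4H/L$ and $X=\tau/H\mp\xi^n$. Then $\E X=2\iota y$ and $X\le2H=yL/2$. By independence, the probability that no $i$ works is at most
\[
\exp\Bigl(-\sum_{i=1}^{L/2}\Prob(X\ge iy)\Bigr)=\exp\bigl(-\E\lfloor X^+/y\rfloor\bigr)\le e^{1-2\iota}\le e^{-\iota}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:pred}}

In this proof the parameters are
\[
\iota=\iota(N),\quad K=\lambda^2,\quad L=\lfloor N/(5K)\rfloor,\quad T=KL,\quad\tau=T^{-1/2}.
\]
Then $N/10\le T\le N/5$, $\tau\le\lambda^{-28}$ and $L=(\lambda\tau)^{-2}$. All numerical inequalities below hold once $C_1$ is large enough.

\paragraph{Steering.}
Let $\eta=\lambda^4\tau^2=\lambda^2/L$ and $\eta'=\tau/\lambda\ge\eta$. Put $J=\lceil4\iota\rceil$ and $n_0=\lceil L/\lambda\rceil$. Fix a sequence of $L$ stepsizes consisting of $J+1$ \emph{stretches} separated by $J$ \emph{bursts}. A stretch has at least $2n_0$ steps of size $\eta$, and a burst has $\lambda^{16}$ steps of size $\eta'$.

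To \emph{steer} toward a table $W$, each entry follows this sequence until the first time that $|Q-W|\le H\eta'$. From then on it is \emph{stopped} and uses stepsize zero. One step moves an entry by at most $H\eta'$, so no entry passes its set point. We may \emph{prolong} the steering by adding $L$ steps to the last stretch.

\begin{lemma}\label{lem:steer}
Suppose that $W$ is determined by the past and $-a^-\le W-Q^*\le a^+$, where $0\le a^\pm\le2\lambda\tau$. Except with conditional probability $O(DLe^{-\iota})$, the following hold.
\begin{itemize}
\item[(a)] At the end of the steering and throughout its prolongation, $-a^--\tau\le Q-Q^*\le a^++\tau$.
\item[(b)] For each pair, the sum of $m^n-Q^{n-1}$ over the steps of the prolongation before the pair stops is at most $L\tau/H$.
\end{itemize}
\end{lemma}

\begin{proof}
We first bound the error along consecutive steps $t=1,2,\dots$ of size $\eta$, by the usual separation of the noise \cite{Ts94,Wa19a}. Let $z^0=0$ and $z^t=(1-\eta)z^{t-1}+\eta(\vhat^t-m^t)$. Fix a sign. Suppose that stopped entries satisfy $\pm(Q-Q^*)\le a$ with $a\ge0$, and that $|z^t|\le\zeta$ for entries updated at step $t$. We claim that
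\begin{equation}\label{eq:clean}
\pm(Q^t-Q^*)\le p_t,\qquad p_t=a+H\zeta+H(1-\eta/H)^t.
\end{equation}
Indeed, for an entry that has not stopped, $y^t=\pm(Q^t-Q^*-z^t)$ satisfies $y^0\le p_0-\zeta$. Inductively,
\[
y^t\le(1-\eta)(p_{t-1}-\zeta)+\eta\gamma p_{t-1}\le p_t-\zeta,
\]
which proves \eqref{eq:clean}. We may take $a=a^\pm+\tau/3$, since $H\eta'\le\tau/3$. For $t\ge n_0$, the last term of $p_t$ is at most $He^{-\lambda/H}\le\tau/3$.

By Azuma's inequality and a union bound, we may take $\zeta=H\sqrt{2\eta\iota}$ in every stretch. Hence
\begin{equation}\label{eq:crude}
\|Q-Q^*\|\le\lambda^3\tau\quad\text{after the first $n_0$ steps of every stretch, until its end.}
\end{equation}

Next consider a burst. Its stepsizes add up to $\lambda^{15}\tau$. By \eqref{eq:crude}, $\|Q-Q^*\|\le\lambda^3\tau+H\lambda^{15}\tau$ throughout it. By \eqref{eq:split}, an entry that does not stop changes by $\eta'\sum\xi^n$, with an error of at most $\lambda^{31}\tau^2\le\lambda^3\tau$. Its distance from the set point at the start of the burst is at most $2\lambda^3\tau$.

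Suppose that $\sigma(s,x)\ge\lambda^{-3}$. The Berry--Esseen error for the sum over a burst is at most $H\lambda^{-5}$, and a standard normal variable exceeds $1/2$ with probability above $0.3$. So, for either sign,
\[
\Prob\Bigl(\pm\eta'\sum\xi^n\ge\lambda^4\tau/2\Bigr)\ge\frac14.
\]
Take the sign that points toward the set point, which is fixed when the steering starts. On this event the entry must stop, because otherwise it would pass its set point. These events are independent across bursts, and $(3/4)^J\le e^{-\iota}$. We may therefore assume that all entries with $\sigma\ge\lambda^{-3}$ stop before the last stretch.

Restart $z$ after the first $n_0$ steps of the last stretch. From then on, by \eqref{eq:split} and \eqref{eq:crude}, the observations of the remaining entries have conditional standard deviation at most $2\lambda^{-3}$. We use Freedman's inequality \cite{Fr75} in the following form: for a martingale with increments bounded by $h$, the probability that its predictable variance is at most $v$ while its absolute value exceeds $\sqrt{2v\iota}+h\iota$ is at most $2e^{-\iota}$. It allows us to take
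\[
\zeta=3\lambda^{-3}\sqrt{\eta\iota}+\eta H\iota\le\tau/(3H).
\]
Now \eqref{eq:clean} gives (a).

For (b), the sum of $\vhat^n-Q^{n-1}$ over the steps in question is the change in the entry divided by $\eta$. By (a), it is at most $6\lambda\tau/\eta=6L\tau/\lambda$. By Freedman's inequality, the sum of $m^n-\vhat^n$ is at most $3\lambda^{-3}\sqrt{L\iota}+H\iota\le2L\tau/\lambda$. The total is at most $L\tau/H$. We have excluded $O(L)$ events per pair, each of probability at most $2e^{-\iota}$.
\end{proof}

\paragraph{Initial bounds.}
Run $T$ iterations with the constant stepsize $\eta_0=H\iota/T$. Apply \eqref{eq:clean} with $\eta_0$ in place of $\eta$, $a=0$, and $\zeta=H\sqrt{2\eta_0\iota}$ from Azuma's inequality. This gives $\|Q-Q^*\|\le e_0$, where $e_0=2H^{5/2}\iota\tau$. Set
\[
\ell=Q-\lambda\tau/2,\qquad u=Q+\lambda\tau/2.
\]
Both are within $\lambda\tau$ of $Q^*$. Also $\ell\le Q^*$ and
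\[
\T u\le u+2e_0-\lambda\tau/(2H)\le u-\tau/H,
\]
so \eqref{eq:inv} holds.

\paragraph{One epoch.}
Run one epoch of Figure \ref{fig:rule} with $\theta=1$, the present parameters, and two changes. In Step 2, steer toward $\ell$. In Step 4, steer toward the table that equals $u$ at raised states and the current $Q$ elsewhere; then prolong the steering, and record only the prolongation.

We check that this epoch is regular. By Lemma \ref{lem:steer}(a), Step 2 ends with
\[
Q^*-(\lambda+1)\tau\le Q\le Q^*+\tau\le u.
\]
In Step 4, states that are not raised do not move, and raised entries never pass $u$. This gives (R2). A raised entry that has stopped satisfies $Q\ge u-H\eta'\ge u-\tau/H\ge m^n$. Lemma \ref{lem:steer}(b) covers the steps before it stops, so (R3) holds.

The proofs of Lemma \ref{lem:event}(i) and (ii) apply to any stepsizes. Since $T\tau/H\ge2H\iota$, they give $|R-\rho|\le B$. We have $d(s)\le3\lambda\tau$, and $\|Q-Q^*\|\le3\lambda\tau$ in recorded iterations. Hence $\sqrt G\le\sigma\sqrt{2T}+H\sqrt\iota+6\lambda$, and
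\[
\frac{B+Ld}{T}\le5\sigma\sqrt\iota\,\tau+(3H\iota+18\lambda\sqrt\iota)\tau^2+\frac\tau H+\frac{3\tau}{\lambda}\le5\sigma\sqrt\iota\,\tau+\frac{2\tau}{H}.
\]
This is (R1), with the right-hand side as $b$. Proposition \ref{prop:epoch} yields a new upper bound with
\[
0\le u-Q^*\le\min\bigl\{\lambda\tau,\ (10\nu\sqrt\iota+7)\tau\bigr\}.
\]

\paragraph{Last iterate.}
Steer toward the new $u$, and use stepsize zero afterward. By Lemma \ref{lem:steer}(a), the final table is within $(10\nu\sqrt\iota+8)\tau$ of $Q^*$, and $\tau\le\sqrt{10/N}$. The rule is local and predictable, and it finishes after $T+3T+L\le N$ iterations. It steers $2K+1$ times, so the total failure probability is $O(DTe^{-\iota})=O(\delta/N)$. This is at most $\delta$ when $C_1$ is large enough. The second inequality of the theorem follows from Proposition \ref{prop:nu}. \qed

\end{document}
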